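# First-order necessary optimality conditions for bilevel set optimization problems without calmness, and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider optimistic bilevel problems with continuous objectives and continuous, compact-valued set constraints on both levels. We prove a first-order necessary optimality condition that needs no Lipschitz continuity, calmness or constraint qualification. Unlike the Fritz John conditions of the optimal value reformulation, it can fail at feasible points. The condition is best possible when the lower level solution is isolated and the data, together with the lower level optimal value away from that solution, are semidifferentiable. A feasible point then satisfies it if and only if the point becomes a strict local solution after a perturbation that leaves the first-order data unchanged. At points that we call normal, the condition yields a multiplier rule in terms of convexificators of support functions. This rule assumes convex values, inf-compactness, and bounded convexificator mappings with closed graphs. It contains an a priori bound that excludes the trivial multiplier present in the approach of Dempe and Gadhi.

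**Keywords** Bilevel optimization · Convexificator · Necessary optimality conditions · Partial calmness · Set-valued mappings · Support function

**Mathematics Subject Classification** 49J52 · 90C46 · 90C26

## 1 Introduction

This paper deals with the optimistic bilevel problem

$$
(P):\qquad \min_{x,y}\ f(x,y)\quad\text{subject to}\quad F(x,y)\cap(-\mathbb R^p_+)\neq\emptyset,\quad y\in S(x),
$$

in which $S(x)$ denotes the set of global solutions of the lower level problem

$$
\min_y\ g(x,y)\quad\text{subject to}\quad G(x,y)\cap(-\mathbb R^q_+)\neq\emptyset .
$$

Here $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$, and $f,g$ are continuous real functions. The mappings $F,G$ have nonempty compact values and are continuous in the Hausdorff metric. We write $V(x)$ for the lower level optimal value. Local optimality is understood in the pair $(x,y)$.

Dempe and Gadhi [8, Theorem 6] stated a Fritz John rule for $(P)$, following [1] for single-valued constraints. They replace $y\in S(x)$ by lower level feasibility and $g(x,y)\le V(x)$. They then combine Dien's support function technique [12] with the convexificators of Jeyakumar and Luc [14], and add a regularity condition to make the multiplier of $f$ positive. However, for Lipschitz data and Lipschitz $V$, this reformulation has a nonzero multiplier not involving $f$ at every feasible point [22]. Its Fritz John conditions therefore exclude no point. Example 1 shows how this affects [8].

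The literature deals with this difficulty in two ways. One is to assume partial calmness [7,22], directional calmness [3], or a qualification of Abadie or quasinormality type on the reformulated problem [9,16,18,21]. The other is to differentiate the lower level optimality conditions or the solution mapping [2,6,11,15,23], which takes second-order information.

Our aim is to determine what first-order information implies without such assumptions. The results are as follows.

- Theorem 1 gives a necessary condition (N) for arbitrary data of the above kind.
- Theorem 2 is a converse. Suppose that the lower level solution is isolated, and that the data and the optimal value of its remote competitors are semidifferentiable. Then (N) holds exactly when the point is a strict local solution of a problem with the same first-order data. In this class, no stronger first-order necessary condition exists.
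- Theorem 3 is a nondegenerate replacement for [8, Theorem 6] at normal points. It assumes convex values, inf-compactness, and convexificator hypotheses like those of [8] at all lower level solutions.
- Theorem 4 gives a multiplier rule equivalent to (N) at normal points, for regular convexificators given at one point only.

Condition (N) is an alternative. Either the point is abnormal (Definition 1), or the leader cannot gain in a linearized problem in which the follower chooses the answer worst for the leader. At abnormal points nothing more is asserted. These include all points at which the objectives are smooth and the lower level constraints are inactive. Theorem 2 shows that, under its hypotheses, this limitation is unavoidable. Results that assume calmness or use second derivatives draw on more information, and we do not claim to contain them.

Several ingredients are borrowed. Linearizing the lower level is standard in perturbation analysis [4], and it gives sufficient conditions for bilevel problems in [19]. Directions in which one lower level solution beats its competitors are used in [2]. Maximization over the follower's answers is familiar from pessimistic problems [10]. Testing the strength of a condition by varying the data goes back to Gould and Tolle [13] and to Levitin, Milyutin and Osmolovskii [17]. We know of no earlier result like Theorem 2 for bilevel problems.

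Section 2 collects the tools, Section 3 contains the four theorems, and Section 4 treats differentiable data and examples.

## 2 Preliminaries

We write $w=(x,y)$, $t_+=\max\{t,0\}$, $\mathbf 1=(1,\dots,1)$ and $\sigma_A(d)=\sup_{a\in A}\langle a,d\rangle$. By convention $\sup\emptyset=-\infty$, $\inf\emptyset=+\infty$, and $0\cdot\emptyset=\{0\}$. Thus a coefficient of an empty set in an inclusion must vanish.

Fix a feasible point of $(P)$. After translations, **this point is the origin and $f(0)=g(0)=0$**. Put

$$
\Phi(w)=\min_{z\in F(w)}\max_i z_i,\qquad \Gamma(w)=\min_{z\in G(w)}\max_i z_i,\qquad \psi=\max\{f,\Phi\}.
$$

These functions are continuous, and the set constraints read $\Phi\le0$ and $\Gamma\le 0$. Replacing $G$ by $G+\theta\mathbf 1$ adds $\theta$ to $\Gamma$, and likewise for $F$. If the origin is a local optimal solution, then

$$
\psi\ge 0\quad\text{on }\operatorname{gph}S\text{ near the origin.}\tag{1}
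$$

For an extended real function $k$ let

$$
k^+(d)=\limsup_{t\downarrow0,\ d'\to d}\frac{k(td')}{t},\qquad k^-(d)=\liminf_{t\downarrow0,\ d'\to d}\frac{k(td')}{t}.
$$

A function with $k(0)=0$ is *semidifferentiable* at $0$ if $k(w)=k'(w)+o(|w|)$ with $k'$ continuous and positively homogeneous. Then $k^+=k^-=k'$. Examples are functions that are Fréchet differentiable at $0$, and locally Lipschitz functions that are directionally differentiable at $0$. If $k$ is continuous and $k(0)<0$, we set $k'\equiv-\infty$.

Suppose that $0$ is an isolated point of $S(0)$. Choose $\rho>0$ such that $S(0)$ has no other point with $|y|\le\rho$, and define the value of the remote competitors by

$$
W(x)=\inf\{g(x,y):\ \Gamma(x,y)\le0,\ |y|\ge\rho\}.
$$

Let $0<\rho'<\rho$. By compactness, for small $x$ the function $g(x,\cdot)$ has a positive lower bound, independent of $x$, on the feasible points with $\rho'\le|y|\le\rho$. Hence $W^-$ does not depend on $\rho$.

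Some statements use the following inf-compactness condition.

**(IC)** For some $c_0>0$, the sets $\{y:\Gamma(x,y)\le0,\ g(x,y)\le c_0\}$ lie in one bounded set for all $x$ near $0$.

If (IC) holds and $S(0)=\{0\}$, then $\liminf_{x\to0}W(x)>0$, so $W^-\equiv+\infty$.

A closed set $\partial^*k(w)$ is a *convexificator* of $k$ at $w$ [14] if, for every $d$, the lower Dini derivative of $k$ at $w$ in direction $d$ is at most $\sigma_{\partial^*k(w)}(d)$, and the upper Dini derivative is at least $-\sigma_{\partial^*k(w)}(-d)$. We denote Clarke's directional derivative and subdifferential [5] by $k^\circ$ and $\partial^ck$.

Let $G$ have convex values. For $\nu$ in the unit simplex of $\mathbb R^q$ put

$$
c_G(\nu,w)=\min_{z\in G(w)}\langle\nu,z\rangle .
$$

In terms of the support function $C_G$ of [8], this is $-C_G(-\nu,w)$. The minimax theorem gives $\Gamma=\max_\nu c_G(\nu,\cdot)$.

When $\Gamma(w)\le0$, call $\nu$ *active* at $w$ if $c_G(\nu,w)=0$. An active $\nu$ satisfies the complementarity relation $c_G(\nu,w)=\langle\nu,\bar z\rangle=0$ for all $\bar z\in G(w)\cap(-\mathbb R^q_+)$.

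We say that $(g,G)$ has property **(CV)** at $w$ if both of the following hold.

- The function $g$ and all $c_G(\nu,\cdot)$ have convexificators at the points near $w$, all contained in one bounded set.
- If $(\nu_k,w_k)\to(\nu,w)$, then limits of elements of $\partial^*g(w_k)$ and of $\partial^*c_G(\nu_k,\cdot)(w_k)$ lie in $\partial^*g(w)$ and $\partial^*c_G(\nu,\cdot)(w)$, respectively.

These correspond to the boundedness, semicontinuity and cl-property of [8], with a bound uniform in $\nu$. For $z\in S(0)$ define

$$
B(z)=\operatorname{co}\partial^*g(0,z),\qquad C(z)=\operatorname{co}\bigcup_{\nu\text{ active at }(0,z)}\partial^*c_G(\nu,\cdot)(0,z).
$$

Under (CV) these sets are compact, and $C(z)=\emptyset$ if $\Gamma(0,z)<0$. The same construction for $(f,F)$ at the origin gives sets $A_f$ and $A_F$.

**Lemma 1** *If $(g,G)$ has property (CV) at $(0,z)$, then $g$ and $\Gamma$ are Lipschitz near $(0,z)$ and $\partial^cg(0,z)\subset B(z)$. If $\Gamma(0,z)=0$, then also $\partial^c\Gamma(0,z)\subset C(z)$. The same holds for $(f,F)$.*

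*Proof* Dini's mean value inequality for continuous functions gives

$$
k(w+td)-k(w)\le t\sup\{\langle a,d\rangle:\ a\in\partial^*k(w'),\ w'\in[w,w+td]\}.
$$

Apply it to $k=g$, and to $k=c_G(\nu,\cdot)$ with $\nu$ chosen so that $c_G(\nu,w+td)=\Gamma(w+td)$. For this $\nu$, the left side is at least $\Gamma(w+td)-\Gamma(w)$. Boundedness of the convexificators now gives the Lipschitz property.

Let $w\to(0,z)$ and $t\downarrow0$. If $\Gamma(0,z)=0$, every cluster point of the chosen $\nu$ is active. Hence (CV) yields $g^\circ((0,z);d)\le\sigma_{B(z)}(d)$ and $\Gamma^\circ((0,z);d)\le\sigma_{C(z)}(d)$. □

The next statement follows from [20, Theorems 9.13 and 10.13].

**Lemma 2** *Let $Y$ be compact, let $H$ be continuous, and put $m(\pi)=\min_{y\in Y}H(\pi,y)$. Suppose that every minimizer $y$ for $\pi=0$ is interior to $Y$ and that $H$ is Lipschitz near $(0,y)$. Then $m$ is Lipschitz near $0$, and*

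$$
\partial^cm(0)\subset\operatorname{co}\{\zeta:\ (\zeta,0)\in\partial^cH(0,y)\text{ for some minimizer }y\}.
$$

*The same holds for maxima.*

A *modulus* is a $C^1$ function $\varepsilon:(0,\infty)\to(0,\infty)$ with $\varepsilon(0+)=0$ and $0\le r\varepsilon'(r)\le\varepsilon(r)/2$. The square root of a modulus is again a modulus, and $\varepsilon(r)\ge\varepsilon(1)\sqrt r$ for $r\le1$. If $\kappa$ is positively homogeneous and $C^1$ off the origin, then $\varepsilon(|w|)\kappa(w)$ has gradient $O(\varepsilon(|w|))$. It therefore extends to a $C^1$ function with zero value and gradient at the origin.

**Lemma 3** *If $e:(0,r_0]\to[0,\infty)$ is bounded and $e(0+)=0$, then some modulus satisfies $\varepsilon>e$ on $(0,r_0]$.*

*Proof* Put $e_1(r)=\sqrt r+\sup_te(t)\min\{1,\sqrt{r/t}\}$. Then $e_1>e$, the function $e_1$ is nondecreasing, and $e_1(r)/\sqrt r$ is nonincreasing. In particular $e_1$ is continuous. Splitting the supremum at $t=\sqrt r$ shows that $e_1(0+)=0$. The function $\varepsilon(r)=\int_1^2e_1(r\tau)\,d\tau$ has the same properties and is $C^1$. □

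**Example 1** Let $f=y-x+y^2$, $F=\{x-1\}$, $g=y$ and $G=\{x-y\}$. Then $S(x)=\{x\}$ and $V(x)=x$. The origin is a global solution, and the hypotheses of [8, Theorem 6] hold with gradients as convexificators. The estimate (1) of [8] gives $\partial^*V(0)\subset\{0\}$, so the conclusion (3) of [8] becomes

$$
\lambda_1(-1,1)=\lambda_2\,[\mu(1,0)+\nu(1,-1)+\gamma(0,1)],
$$

with nonnegative coefficients, $\lambda_1+\lambda_2=1$ and $(\mu,\nu,\gamma)\ne0$. This system has no solution.

With the true derivative $V'(0)=1$, the last vector in the bracket becomes $(-1,1)$. Then $\lambda_1=\mu=0$, $\nu=\gamma$ is a solution whatever $f$ is. So the rule fails as printed, and after this correction it says nothing about $f$.

## 3 Optimality conditions

**Definition 1** For $(u,s)\in\mathbb R^{n_1}\times\mathbb R$, let $D(u,s)$ be the set of all $v\in\mathbb R^{n_2}$ for which there are $t_k\downarrow0$ and $d_k\to(u,v)$ with

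$$
\limsup_k\frac{\Gamma(t_kd_k)}{t_k}\le0,\qquad \limsup_k\frac{g(t_kd_k)}{t_k}\le s,\qquad \liminf_k\frac{\psi(t_kd_k)}{t_k}\ge0 .
$$

The origin is *normal* if $D(0,0)=\{0\}$, and *abnormal* otherwise.

If $0$ is isolated in $S(0)$, a pair $(u,s)$ is *attainable* if $s<W^-(u)$ and some $v'$ satisfies $\Gamma^+(u,v')<0$ and $g^+(u,v')<s$.

Attainability means that, when the leader moves in direction $u$, the follower can reach the cost slope $s$ near the origin but not far from it. The set $D(u,s)$ consists of the answers with cost slope at most $s$ that spoil the leader's move. For semidifferentiable data,

$$
D(u,s)=\{v:\ \Gamma'(u,v)\le0,\ g'(u,v)\le s,\ \psi'(u,v)\ge0\}.\tag{2}
$$

Normality concerns only directions of the form $(0,v)$. It holds, for example, if $0$ is a sharp lower level minimizer in the sense that $\max\{g^-(0,v),\Gamma^-(0,v)\}>0$ for all $v\neq0$.

Our condition is the following.

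**(N)** Either the origin is abnormal, or $0$ is isolated in $S(0)$ and $D(u,s)\neq\emptyset$ for every attainable pair $(u,s)$.

**Theorem 1** *If the origin is a local optimal solution of $(P)$, then (N) holds.*

*Proof* Let the origin be normal. Suppose that $y_k\in S(0)\setminus\{0\}$ and $y_k\to0$. By (1), every cluster point of $y_k/|y_k|$ lies in $D(0,0)$, which is impossible. So $0$ is isolated in $S(0)$.

Let $(u,s)$ be attainable by means of $v'$, and let $t_k\downarrow0$. For large $k$,

$$
\Gamma(t_ku,t_kv')<0,\qquad g(t_ku,t_kv')<t_ks<W(t_ku).
$$

Hence $g(t_ku,\cdot)$ has a minimizer $y_k$ on the nonempty compact set $\{y:\Gamma(t_ku,y)\le0,\ |y|\le\rho\}$, with value less than $t_ks$. Since $t_ks<W(t_ku)$, we have $y_k\in S(t_ku)$.

Every cluster point of $(y_k)$ belongs to $S(0)$ and has norm at most $\rho$, so $y_k\to0$. By (1), for large $k$,

$$
\Gamma(t_ku,y_k)\le0,\qquad g(t_ku,y_k)\le t_ks,\qquad\psi(t_ku,y_k)\ge0.\tag{3}
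$$

If $|y_k|/t_k\to\infty$, dividing (3) by $|y_k|$ produces a unit vector in $D(0,0)$, against normality. So a subsequence of $y_k/t_k$ converges, and by (3) its limit lies in $D(u,s)$. □

For the converse we assume the following.

**(SD)** The point $0$ is isolated in $S(0)$. The functions $f,g$, and those of $\Phi,\Gamma$ that vanish at the origin, are semidifferentiable there. Either $\liminf_{x\to0}W(x)>0$, in which case we put $W'\equiv+\infty$, or $W(0)=0$ and $W$ is semidifferentiable at $0$.

**Definition 2** Let $0$ be isolated in $S(0)$. A *flat perturbation* of $(P)$ is a problem with data

$$
\tilde f=f+\theta_1,\qquad\tilde F=F+\theta_1\mathbf 1,\qquad\tilde g=g+\theta_2,\qquad\tilde G=G+\theta_3\mathbf 1
$$

such that $\tilde S(0)=S(0)$ and $\tilde W^-=W^-$. The $\theta_i$ are required to be continuous, with zero value and zero Fréchet derivative at every point of $\{0\}\times S(0)$. The perturbation is *of class $C^1$* if all $\theta_i$ are.

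**Theorem 2** *Under (SD), the following statements are equivalent.*

1. *Condition (N) holds.*
2. *The origin is a local optimal solution of some flat perturbation of $(P)$.*
3. *The origin is a strict local optimal solution of some flat perturbation of $(P)$.*

*If (N) holds and the origin is normal, the perturbation in 3 can be chosen of class $C^1$. The same is true at an abnormal origin, provided that $g$, and $\Gamma$ if $\Gamma(0)=0$, are Lipschitz near the origin and Clarke regular there.*

*Proof* Clearly 3 implies 2. A flat perturbation changes none of $D$, $g^+$, $\Gamma^+$ and $W^-$, so 2 implies 1 by Theorem 1. We now assume (N) and prove 3 in four steps.

*First step: a reduction.* It suffices to find $\theta_2,\theta_3$ as in Definition 2 such that

$$
w_k\in\operatorname{gph}\tilde S\setminus\{0\},\quad w_k\to0,\quad \frac{w_k}{|w_k|}\to d\quad\Longrightarrow\quad\psi'(d)\ge0 .\tag{4}
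$$

Indeed, (4) and Lemma 3 then give a modulus $\varepsilon_1$ with $\psi(w)>-\varepsilon_1(|w|)|w|$ for all small nonzero $w\in\operatorname{gph}\tilde S$. Let $\theta_1$ be $\varepsilon_1(|w|)|w|$ times a smooth cutoff that equals $1$ near the origin and is supported in $|w|<\rho$. Then $\theta_1$ is $C^1$, and $\max\{\tilde f,\tilde\Phi\}=\psi+\theta_1>0$ at all these $w$. Each of them is therefore infeasible or has a positive objective value, while the origin remains feasible. This is statement 3.

*Second step: the normal case.* We make the follower prefer the answers that are bad for the leader.

Every closed subset of the unit sphere is the zero set of a nonnegative smooth function. Hence there is a positively homogeneous $\kappa\ge0$, smooth off the origin, such that $\kappa(w)=0$ if and only if $\psi'(w)\ge0$.

By Lemma 3, choose a modulus $\varepsilon$ such that, near the origin,

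$$
|g-g'|(w)\le\varepsilon(|w|)|w|,\qquad|\Gamma-\Gamma'|(w)\le\varepsilon(|w|)|w|,\qquad|W-W'|(x)\le\varepsilon(|x|)|x| .\tag{5}
$$

The second or third inequality is omitted when $\Gamma'$ or $W'$ is infinite. Put

$$
\theta(w)=\sqrt{\varepsilon(|w|)}\,\kappa(w)-\varepsilon(|w|)|w| .
$$

There is $r\in(0,\rho/4)$ such that no $y$ with $0<|y|\le2r$ satisfies

$$
\theta(0,y)<0,\qquad\Gamma(0,y)\le\varepsilon(|y|)|y|,\qquad g(0,y)\le\varepsilon(|y|)|y| .\tag{6}
$$

Otherwise such points would tend to $0$. A cluster point $v$ of their directions would satisfy $\kappa(0,v)=0$, and would thus be a unit vector in $D(0,0)$.

Take smooth functions $\chi(w)$ and $\zeta(y)$ with values in $[0,1]$. Let $\chi=1$ for $|w|\le r$ and $\chi=0$ for $|w|\ge2r$. Let $\zeta=0$ for $|y|\le\rho/2$ and $\zeta=1$ for $|y|\ge\rho$. Define the $C^1$ functions

$$
\theta_3=\chi\theta,\qquad\theta_2=\chi\theta-\varepsilon(|x|)|x|\,\zeta(y).
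$$

They vanish with their gradients on $\{0\}\times S(0)$. Moreover $\tilde W(x)=W(x)-\varepsilon(|x|)|x|$. Hence $\tilde W^-=W^-$, and $\tilde W(x)\le W'(x)$ for small $x$.

At $x=0$ the data change only for $0<|y|<2r$. Suppose that such a $y$ has $\tilde\Gamma(0,y)\le0$ and $\tilde g(0,y)\le0$. If $\theta(0,y)\ge0$, then $y\in S(0)$, against the choice of $\rho$. If $\theta(0,y)<0$, then (6) holds, against the choice of $r$. Thus $\tilde S(0)=S(0)$.

Suppose that (4) fails for a sequence $w_k=(x_k,y_k)$. Then $\kappa(d)>0$. Put $\omega_k=\varepsilon(|w_k|)|w_k|>0$. For large $k$ we have $\theta(w_k)\ge2\omega_k$, and (5) gives

$$
\Gamma'(w_k)<0,\qquad g'(w_k)+\omega_k\le\tilde g(w_k)\le\tilde W(x_k)\le W'(x_k).
$$

Here the first inequality uses $\tilde\Gamma(w_k)\le0$, and $\tilde g(w_k)\le\tilde W(x_k)$ holds because $y_k\in\tilde S(x_k)$.

Set $s_k=g'(w_k)+\omega_k/2$. Then $(x_k,s_k)$ is attainable, with $v'=y_k$. By (N) there is $v_k\in D(x_k,s_k)$.

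We claim that $v_k\to0$. If $|v_k|$ stayed away from $0$ along a subsequence, we could divide the inequalities in (2) by $|v_k|$. Since $(x_k,s_k)\to0$, this would produce a unit vector in $D(0,0)$.

Hence $\hat w_k=(x_k,v_k)\to0$. Since $\psi'(\hat w_k)\ge0$, we have $\theta(\hat w_k)=-\varepsilon(|\hat w_k|)|\hat w_k|$. By (5), for large $k$,

$$
\tilde\Gamma(\hat w_k)\le0,\qquad\tilde g(\hat w_k)\le g'(\hat w_k)\le s_k<\tilde g(w_k).
$$

If $\Gamma(0)<0$, the first inequality holds by continuity. This contradicts $y_k\in\tilde S(x_k)$, so (4) holds.

*Third step: the abnormal case.* Fix a unit vector $\bar v\in D(0,0)$. We attract the follower to the direction $\bar v$. Let

$$
e(r)=\sup\{-g(x,y):\ |x|\le r,\ |y|\le\rho,\ \Gamma(x,y)\le0\}\ \ge 0 .
$$

Compactness and $0\in S(0)$ give $e(0+)=0$. Take a modulus $\varepsilon$ with $\varepsilon>e$ near $0$. For $x\ne0$ write $\delta=\delta(x)=\sqrt{\varepsilon(|x|)}$. Then $|x|=o(\delta)$, and by (2),

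$$
h(x):=\delta^2+g(x,\delta\bar v)_++\Gamma(x,\delta\bar v)_+=o(\delta).
$$

Let $\chi(x)\in[0,1]$ be a continuous cutoff that equals $1$ near $0$ and is supported where $\delta<\min\{1,\rho\}/2$. Put $\theta_2=\theta_3=0$ for $x=0$, and otherwise

$$
\theta_2(x,y)=\theta_3(x,y)=-\chi(x)\,h(x)\Bigl(1-\frac{|y-\delta\bar v|}{\delta^2}\Bigr)_+ .
$$

This function is continuous. It is nonzero only where $\delta/2\le|y|\le3\delta/2<\rho$, so it is $o(|w|)$ at the origin. Also $\tilde S(0)=S(0)$ and $\tilde W=W$.

For small $x\neq0$, the point $y=\delta\bar v$ is feasible for the perturbed lower level, and

$$
\tilde g(x,\delta\bar v)\le-\delta^2<-e(|x|).
$$

Every feasible $y$ with $|y|\le\rho$ and $|y-\delta\bar v|\ge\delta^2$ has $\tilde g(x,y)=g(x,y)\ge-e(|x|)$, so it is not optimal. Hence the only possible limit in (4) is $d=(0,\bar v)$, and $\psi'(0,\bar v)\ge0$.

*Fourth step: the abnormal case with regular data.* Let $\bar d=(0,\bar v)$. In this step, conditions on $\Gamma^\circ$ are omitted if $\Gamma(0)<0$.

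Regularity gives $g^\circ(0;\bar d)\le0$ and $\Gamma^\circ(0;\bar d)\le0$. Clarke's derivative is upper semicontinuous. So there is a modulus $\varepsilon$ such that $g^\circ(w;\bar d)$ and $\Gamma^\circ(w;\bar d)$ are at most $\varepsilon(|w|)$ for small $w\ne0$. Put

$$
\varepsilon_2=\sqrt\varepsilon,\qquad a(w)=1-\frac{\langle\bar d,w\rangle}{|w|},\qquad\theta(w)=\varepsilon_2(|w|)\bigl(|w|-\langle\bar d,w\rangle\bigr)\ge0 .
$$

Since $\varepsilon_2$ is a modulus,

$$
\langle\nabla\theta(w),\bar d\rangle=a(w)\bigl[\varepsilon_2'(|w|)\langle\bar d,w\rangle-\varepsilon_2(|w|)\bigr]\le-\tfrac12a(w)\,\varepsilon_2(|w|).
$$

Let $\theta_2=\theta_3$ be $\theta$ times a cutoff as in the first step, with values in $[0,1]$. This function is $C^1$ and nonnegative, and it vanishes on $\{0\}\times S(0)$. Hence $\tilde S(0)=S(0)$, and clearly $\tilde W=W$.

Let $w\neq0$ be small with $\tilde\Gamma(w)\le0$ and $a(w)>2\varepsilon_2(|w|)$. A short step along $\bar d$ then preserves lower level feasibility and strictly decreases $\tilde g$. So $w\notin\operatorname{gph}\tilde S$. Consequently $a(w_k)\to0$ in (4), which means $d=\bar d$. □

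**Remark 1** Flat perturbations preserve the Dini derivatives, and hence the convexificators, of $f$, $g$, $c_F$ and $c_G$ at the points of $\{0\}\times S(0)$. Consider any condition that is formulated in terms of these objects, the function values there and $W^-$, and that is necessary for all problems satisfying (SD). By Theorem 2 it is a consequence of (N). Whenever the perturbation can be taken of class $C^1$, the same applies to conditions using Clarke or limiting subdifferentials at those points.

**Remark 2** The last assertion of Theorem 2 can fail without regularity. Take inactive constraints, $g=\min\{|x|,|y|\}+y^2$ and $f=|y|-|x|$. Then $1\in D(0,0)$.

For a flat perturbation of class $C^1$ we have $\tilde g(0,y)\ge0$ near $0$. Therefore

$$
\tilde g(x,y)-\tilde g(x,0)\ge\min\{|x|,|y|\}-o(|x|)
$$

near the origin. The lower level solutions constructed in the proof of Theorem 1 thus satisfy $y=o(|x|)$, and $\tilde f$ is negative at them.

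We now pass to multipliers.

**Lemma 4** *Let the origin be normal and let (N) hold. Let $B,C\subset\mathbb R^{n_1+n_2}$ and $R,\Xi\subset\mathbb R^{n_1}\times\mathbb R$ be compact convex sets, where $C$ and $R$ may be empty. Assume that $g^+\le\sigma_B$, $\Gamma^+\le\sigma_C$, and:*

(a) *if $\langle\xi,u\rangle>\alpha s$ for all $(\xi,\alpha)\in R$, then $s<W^-(u)$;*

(b) *if $D(u,s)\ne\emptyset$, then $\langle\eta,u\rangle+\gamma s\ge0$ for some $(\eta,\gamma)\in\Xi$.*

*Then there are $\lambda,\lambda',\gamma_0,\beta_0\ge0$ with sum $1$, and points $(\eta,\gamma)\in\Xi$ and $(\xi,\alpha)\in R$, such that*

$$
(\lambda'\xi-\lambda\eta,\,0)\in\gamma_0B+\beta_0C,\qquad\gamma_0=\lambda\gamma+\lambda'\alpha .\tag{7}
$$

*If $R=\emptyset$, then $\lambda'=0$ and the terms containing $\lambda'$ are absent.*

*Proof* The assertion says that $0$ lies in the convex hull of the compact set

$$
\{(\eta,0,\gamma):(\eta,\gamma)\in\Xi\}\ \cup\ \{(-\xi,0,\alpha):(\xi,\alpha)\in R\}\ \cup\ (B\times\{-1\})\ \cup\ (C\times\{0\}).\tag{8}
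$$

If it does not, some $(u,v',s)$ has a negative scalar product with every element of (8). By (a) and the bounds on $g^+$ and $\Gamma^+$, the pair $(u,s)$ is attainable. By (b), $D(u,s)=\emptyset$. This contradicts (N). □

**Theorem 3** *Let $F$ and $G$ have convex values and let (IC) hold. Suppose that $(f,F)$ has property (CV) at the origin, and that $(g,G)$ has it at every point of $\{0\}\times S(0)$. Let the origin be a normal local optimal solution of $(P)$.*

*Then there is $L>0$ such that $y=0$ is a strict local maximizer of*

$$
\psi(0,y)-L\,g(0,y)_+-L\,\Gamma(0,y)_+ .\tag{9}
$$

*For every such $L$ there are $l\ge0$, points $z_1,\dots,z_l\in S(0)\setminus\{0\}$, vectors $\eta,\xi_0,\dots,\xi_l$ and nonnegative numbers $\lambda_1,\lambda_2,\gamma,\beta,\gamma_j,\beta_j$ such that, with $z_0=0$,*

$$
(\eta,0)\in\lambda_1A_f+\lambda_2A_F-\gamma B(0)-\beta C(0),\tag{10}
$$

$$
(\xi_j,0)\in\gamma_jB(z_j)+\beta_jC(z_j),\qquad j=0,\dots,l,\tag{11}
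$$

$$
\eta+\xi_0=\sum_{j=1}^l\xi_j,\qquad\gamma_0=\gamma+\sum_{j=1}^l\gamma_j,\tag{12}
$$

$$
\max\{\gamma,\beta\}\le L(\lambda_1+\lambda_2),\qquad\lambda_1+\lambda_2+\sum_{j=0}^l(\gamma_j+\beta_j)=1 .\tag{13}
$$

*If moreover $S(0)=\{0\}$, $\Phi(0)<0$ and $0\notin C(0)$, then $\lambda_1>0$.*

*Proof* By Theorem 1, (N) holds. By Lemma 1, the functions involved are Lipschitz near the relevant points, and $\partial^c\psi(0)\subset A:=\operatorname{co}(A_f\cup A_F)$.

*First step: the constant $L$.* If no $L$ works, there are nonzero $y_k\to0$ with

$$
\psi(0,y_k)\ge k\,g(0,y_k)_++k\,\Gamma(0,y_k)_+ .
$$

Since $\psi(0,y_k)=O(|y_k|)$, every cluster point of $y_k/|y_k|$ lies in $D(0,0)$. This contradicts normality.

*Second step: the set $\Xi$.* Choose $r>0$ so that $0$ is the only maximizer of (9) on $|y|\le r$. Put

$$
m_1(x,s)=\max_{|y|\le r}\bigl[\psi(x,y)-L(g(x,y)-s)_+-L\,\Gamma(x,y)_+\bigr],\qquad\Xi=\partial^cm_1(0,0).
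$$

By Lemmas 1 and 2 and Clarke's sum and maximum rules, $\Xi$ is contained in the compact convex set

$$
\Xi_L=\{(\eta,\gamma):\ 0\le\gamma\le L,\ \ (\eta,0)\in A-\gamma B(0)-\beta C(0)\text{ for some }\beta\in[0,L]\}.
$$

Let $v\in D(u,s)$, with sequences $t_k$ and $d_k=(u_k,v_k)$. Taking $y=t_kv_k$ in the maximum gives $m_1(t_ku_k,t_ks)\ge-o(t_k)$. Since $m_1(0,0)=0$, we obtain $m_1^\circ((0,0);(u,s))\ge0$. This is (b).

*Third step: the set $R$.* The set $Z=S(0)\setminus\{0\}$ is compact. If $Z=\emptyset$, then $W^-\equiv+\infty$, and $R=\emptyset$ satisfies (a).

Otherwise let $Y=\{y:\rho\le|y|\le\rho_1\}$, where $\rho_1$ exceeds the bound in (IC). Put

$$
m_2(x,s)=\min_{y\in Y}\max\{g(x,y)-s,\ \Gamma(x,y)\},\qquad R=\{(\xi,\alpha):(\xi,-\alpha)\in\partial^cm_2(0,0)\}.
$$

We have $m_2(0,0)=0$, and the set of minimizers at $(0,0)$ is $Z\subset\operatorname{int}Y$. By Lemmas 1 and 2, each element of $R$ is a convex combination of pairs $(\xi,\alpha)$ with

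$$
0\le\alpha\le1,\qquad(\xi,0)\in\alpha B(z)+(1-\alpha)C(z),\qquad z\in Z .
$$

Suppose that $\langle\xi,u\rangle>\alpha s$ on $R$. By compactness, the same holds with some $s'>s$. Then $m_2(tu',ts')>0$ for small $t>0$ and $u'$ near $u$. Together with (IC), this gives $W(tu')\ge ts'$. Hence $W^-(u)\ge s'>s$, which is (a).

*Fourth step: the multipliers.* Apply Lemma 4 with $B=B(0)$ and $C=C(0)$. Rename $\lambda(\eta,\gamma)$ as $(\eta,\gamma)$. The definition of $\Xi_L$ gives (10) and the inequality in (13), with $\lambda_1+\lambda_2=\lambda$.

By the third step, $\lambda'(\xi,\alpha)=\sum_{j\ge1}(\xi_j,\gamma_j)$, where (11) holds for $j\ge1$ and $\sum_{j\ge1}(\gamma_j+\beta_j)=\lambda'$. Put $\xi_0=\lambda'\xi-\eta$. Then (7) gives (11) for $j=0$, as well as (12). The normalization in (13) is that of Lemma 4.

Under the additional hypotheses, $l=0$ and $\lambda_2=0$. If $\lambda_1=0$, then (10), (12) and (13) give $\gamma=\beta=\gamma_0=0$, $\xi_0=0$ and $\beta_0=1$. By (11) this means $0\in C(0)$, which was excluded. □

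**Remark 3** The inequality in (13) is essential. Without it, the system can be solved at every feasible point. One takes $\lambda_1=\lambda_2=0$, $l=0$, $\eta=-\xi_0$, and lets $(\gamma,\beta)=(\gamma_0,\beta_0)$ be a Fritz John multiplier of the lower level. This is the trivial solution met in Example 1.

With the inequality, the system does constrain $f$. For the constraints and lower level of Example 1 and any $C^1$ function $f$, it is solvable if and only if $\langle\nabla f(0),(1,1)\rangle=0$.

For regular convexificators we can dualize (N) without loss, and no Lipschitz continuity is needed. We assume the following.

**(UR)** The point $0$ is isolated in $S(0)$. The functions $\psi$, $g$, and $\Gamma$ if $\Gamma(0)=0$, are semidifferentiable at the origin. There are compact convex sets $A,B,C,E$, the last two possibly empty, such that

$$
\psi'=\sigma_A,\qquad g'=\sigma_B,\qquad\Gamma'=\sigma_C,\qquad W^-(u)=\inf_{\xi\in E}\langle\xi,u\rangle .
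$$

For $a\in A$ put

$$
\Xi(a)=\{(\eta,\gamma):\ \gamma\ge0,\ \ (\eta,0)\in a-\gamma B-\beta C\text{ for some }\beta\ge0\}.
$$

Call a compact convex set $\Xi\subset\mathbb R^{n_1}\times\mathbb R$ *admissible* if it meets $\Xi(a)$ for every $a\in A$.

**Theorem 4** *Let (UR) hold and let the origin be normal. Then admissible sets exist. Moreover, (N) holds if and only if, for every admissible $\Xi$, system (7) has a solution as in Lemma 4 with $R=E\times\{1\}$.*

*Proof* As in the first step of the proof of Theorem 3, normality gives $L>0$ with

$$
\sigma_A(0,v)\le L\,\sigma_B(0,v)_++L\,\sigma_C(0,v)_+\qquad\text{for all }v .
$$

So the $y$-component of each $a\in A$ is the $y$-component of a point of $[0,L]B+[0,L]C$. Hence the set $\Xi_L$, formed with $A,B,C$, is admissible.

Assume (N) and let $\Xi$ be admissible. Property (a) is clear. To check (b), let $v\in D(u,s)$ and put $d=(u,v)$. Choose $a\in A$ with $\langle a,d\rangle\ge0$, and then $(\eta,\gamma)\in\Xi\cap\Xi(a)$. With the corresponding $b\in B$ and $c\in C$, formula (2) gives

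$$
\langle\eta,u\rangle=\langle a,d\rangle-\gamma\langle b,d\rangle-\beta\langle c,d\rangle\ge-\gamma s .
$$

Thus Lemma 4 applies.

Conversely, suppose that $(u,s)$ is attainable by means of $v'$ and that $D(u,s)=\emptyset$. Terms containing $C$ are omitted below if $C=\emptyset$. Let

$$
T=\{v:\ \sigma_B(u,v)\le s,\ \sigma_C(u,v)\le0\}.
$$

Then $\sup_{v\in T}\sigma_A(u,v)=-\delta$ for some $\delta>0$. Otherwise a maximizing sequence would give a point of $D(u,s)$ if it were bounded, and a unit vector in $D(0,0)$ if it were unbounded.

The point $v'$ is a Slater point of $T$. By Lagrange duality, for each $a\in A$ there are $\gamma,\beta\ge0$ with

$$
\langle a,(u,v)\rangle-\gamma\bigl(\sigma_B(u,v)-s\bigr)-\beta\,\sigma_C(u,v)\le-\delta\qquad\text{for all }v .
$$

Setting $v=v'$ shows that $\gamma$ and $\beta$ are bounded uniformly in $a$. By the minimax theorem on the compact convex set $B\times C$, there are $b\in B$ and $c\in C$ such that

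$$
\langle a-\gamma b-\beta c,(u,v)\rangle+\gamma s\le-\delta\qquad\text{for all }v .
$$

Hence $a-\gamma b-\beta c=(\eta,0)$ with $\langle\eta,u\rangle+\gamma s\le-\delta$.

The closed convex hull $\Xi$ of these pairs $(\eta,\gamma)$ is admissible. The vector $(u,v',s)$ has a negative scalar product with every element of the corresponding set (8). So (7) has no solution for this $\Xi$. □

## 4 Special cases

Let $f$, $g$ and $G=(G_1,\dots,G_q)$ be single-valued and $C^1$. Gradients are taken at the origin, and $i$ runs over the indices with $G_i(0)=0$. Let

$$
\Lambda=\Bigl\{\nu\ge0:\ \nabla_yg+\sum_i\nu_i\nabla_yG_i=0\Bigr\}
$$

be the set of lower level multipliers.

**Corollary 1** *Assume (IC), $S(0)=\{0\}$, $\Phi(0)<0$ and the Mangasarian–Fromovitz condition $0\notin\operatorname{co}\{\nabla_yG_i\}$. The origin is a local optimal solution of some flat perturbation of class $C^1$ if and only if one of the following holds.*

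(i) *Some $v\ne0$ satisfies $\langle\nabla_yg,v\rangle\le0$, $\langle\nabla_yG_i,v\rangle\le0$ for all $i$, and $\langle\nabla_yf,v\rangle\ge0$.*

(ii) *For **every** $(\gamma,\beta)\ge0$ with $\nabla_yf=\gamma\nabla_yg+\sum_i\beta_i\nabla_yG_i$, there is $\nu\in\Lambda$ such that*

$$
\nabla f=\sum_i(\beta_i-\gamma\nu_i)\nabla G_i .
$$

*In particular, every local optimal solution satisfies (i) or (ii). If (i) fails, pairs $(\gamma,\beta)$ as in (ii) exist.*

*Proof* Conditions (SD) and (UR) hold with $A=\{\nabla f\}$, $B=\{\nabla g\}$, $C=\operatorname{co}\{\nabla G_i\}$ and $E=\emptyset$. The functions $g$ and $\Gamma=\max_jG_j$ are Clarke regular. Statement (i) says that the origin is abnormal.

Suppose that the origin is normal. Every admissible set contains a point of $\Xi(\nabla f)$, and each such point is itself an admissible set. So Theorem 4 only has to be applied to singletons $\{(\eta,\gamma)\}$ with

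$$
(\eta,0)=\nabla f-\gamma\nabla g-\sum_i\beta_i\nabla G_i .
$$

Since $0\notin C$, every solution of (7) has $\lambda>0$. Hence (7) is solvable exactly when $-(\eta,0)=\gamma\nabla g+\sum_i\beta_i'\nabla G_i$ for some $\beta'\ge0$.

If $\gamma>0$, then $\beta'=\gamma\nu$ with $\nu\in\Lambda$. If $\gamma=0$, the Mangasarian–Fromovitz condition forces $\beta'=0$, and it also gives $\Lambda\ne\emptyset$. Thus (N) is equivalent to (ii) at a normal origin, and Theorem 2 completes the proof. □

We compare this with the Karush–Kuhn–Tucker system obtained under partial calmness [22]:

$$
0\in\nabla f+\gamma\bigl(\nabla g-\partial^cV(0)\times\{0\}\bigr)+\sum_i\beta_i\nabla G_i,\qquad\gamma,\beta_i\ge0 .\tag{14}
$$

In both examples below, the upper level constraint is inactive.

**Example 2** *System (14) can fail at a normal solution.* Let $f=x-y+x^2$, $g=(y-x)^2$ and $G=x-y$. Then $S(x)=\{x\}$ and $V\equiv0$, so the origin is a global solution. System (14) reads $(1+\beta)(1,-1)=0$ and has no solution.

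Statement (i) of Corollary 1 fails, so the origin is normal. Statement (ii) holds, because necessarily $\beta=1$ and $\nu=0$, and $\nabla f=\nabla G$.

Now replace $g$ by $k(y-x)$, where $k(t)=t^2(2+\sin t^{-4})$ and $k(0)=0$. The new objective is not locally Lipschitz. Theorems 1, 2 and 4 still apply with the same first-order data.

**Example 3** *System (14) can hold for all objectives while (N) is selective.* Let $x\in\mathbb R$, $y\in\mathbb R^2$, and

$$
f=a_0x+a_1y_1+a_2y_2,\qquad g=y_2+(y_1-x)^2,\qquad G=(-y_2,\ y_1-x-y_2,\ -y_1-x-y_2).
$$

For small $x$ we have $S(x)=\{(x,0)\}$ if $x\ge0$, and $S(x)=\{(0,-x)\}$ if $x\le0$. Hence $\partial^cV(0)=[-1,0]$.

The three gradients $\nabla G_i$ form a basis of $\mathbb R^3$, and

$$
\nabla g-(-\tfrac12,0,0)+\tfrac12\nabla G_1+\tfrac14\nabla G_2+\tfrac14\nabla G_3=0 .
$$

Taking $\gamma$ large shows that (14) is solvable for all $(a_0,a_1,a_2)$.

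The origin is normal, and $(u,s)$ is attainable exactly when $s>(-u)_+$. As $s$ decreases to this bound, the feasible answers in (2) shrink to $\{v:|v_1|\le1,\ v_2=0\}$ for $u=1$, and to $\{(0,1)\}$ for $u=-1$. Thus (N) is equivalent to

$$
-|a_1|\le a_0\le a_2 .
$$

For $a_1=1$, the formula for $S$ shows that this is exactly the range in which the origin is locally optimal. If in addition $a_0<1$, partial calmness fails. Indeed, the lower level feasible points $(x,-x,0)$ with $x>0$ have $g-V=4x^2$ and $f=(a_0-1)x$.

**Remark 4** Since Theorem 1 needs only continuity, an abnormal point can sometimes be made normal by rescaling $g$. Suppose that both constraints are inactive, that (IC) holds, that $S(0)=\{0\}$, and that $f$ is Fréchet differentiable at the origin. Assume that

$$
g(w)=\langle\xi,x\rangle+Q(w)+o(|w|^2),
$$

where $Q$ is a quadratic form that is positive definite in $y$.

Put $g_0=g-\langle\xi,x\rangle$. The objective $\operatorname{sgn}(g_0)|g_0|^{1/2}$ defines the same mapping $S$ and has semiderivative $\operatorname{sgn}(Q)|Q|^{1/2}$. For this objective the origin is normal. Condition (N) then says that $\langle\nabla f,(u,v(u))\rangle=0$ for all $u$, where $v(u)$ minimizes $Q(u,\cdot)$. This is the classical implicit function condition.

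## 5 Conclusion

Condition (N) is necessary for local optimality in $(P)$ for continuous, compact-valued data, without calmness or constraint qualifications. Under (SD) it is also sufficient up to flat perturbations, so no stronger first-order necessary condition exists in that class. At normal points it gives nondegenerate multiplier rules under the hypotheses of Theorem 3 or Theorem 4.

We have not proved a converse for data that are not semidifferentiable, nor for non-isolated lower level solutions. Both questions remain open here.
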